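# Beating the Sampling Error in Leader-Follower Density Control: Sharp Limits for Swarms of Finite Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately repulsive leaders can hold $N$ Brownian followers at a prescribed density. We consider a periodic domain of dimension at most three, a smooth positive target, and leaders that observe all followers. The leaders make up a fixed fraction of the swarm, strictly above the macroscopic feasibility threshold. We prove a lower bound on the steady-state error of every causal policy and design a multiscale reference governor that matches it. On the circle, the optimal Wasserstein error has order $N^{-1/2}$ in open loop, $N^{-4/7}$ under feedback with a fixed speed limit, and $N^{-3/5}$ without a speed limit. In dimension two, the optimal mean squared error is asymptotically $1$, $4/5$ and $3/4$ times $\pi\log N/N$ in these three cases. In the energy norm of the interaction kernel, we determine the optimal error, up to constants, as a function of the sizes of both populations and of the speed limit.

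## I. Introduction

Arranging a large population by moving other agents that repel it is a basic task in shepherding and swarm robotics [2], [3]. Controllers for this task are often designed on densities and then applied to finitely many agents. For Brownian followers, Maffettone, Boldini, Porfiri and di Bernardo [1] found the least mass of leaders that makes a target density stationary, and proposed two stabilizing schemes. Their finite swarms retain a residual error, which they attribute to finite size and to the followers' noise.

How much of such an error is unavoidable? One may expect it to be at least the error of $N$ independent samples from the target. The followers receive independent noises, do not interact with one another, and all move in the same velocity field. We show that feedback nevertheless does better, and we determine by how much.

### A. Related work and main contributions

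Finite-size guarantees are listed as missing in [1], and the review [2] names finite-size errors as the leading open challenge for this approach. Quantitative mean-field limits for other leader-follower systems are derived in [4]. In [5], a mean-field feedback applied to $N$ agents is shown to keep its decay rate locally, up to an error that vanishes with $N$. These results compare a swarm with its continuum limit. Our question concerns the best of all policies for the swarm itself.

The work closest to our lower bounds is that of Munoz [6] on convergence rates in mean-field control. It shows that fresh noise regenerates fluctuations which are costly to suppress, and we use the same principle. There, agents are actuated individually at a running cost. Here, actuation is indirect and is limited by the leaders' mass and speed. The suppression of density fluctuations by long-range control forces also appears in large deviation theory [7].

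For independent samples in dimension two, the squared Wasserstein error has order $\log N/N$ [8]. The constant is the area of the domain divided by $4\pi$. For uniform densities this was predicted in [9] and proved in [10], and it was extended to positive Hölder densities in [11]. Section VII borrows the linearization method of [9], [10].

Our contributions hold for $d\le3$, smooth positive targets, leaders' mass $M$ at least a fixed factor above the threshold of [1], speed limits $V$ bounded away from zero, and large $N$.

(*i*) We prove that every causal policy has error at least of order $\sqrt{\ell_*/N}$ in the energy norm of the kernel, where
$$\ell_*=\min\Big\{1,\ \max\big\{(NM^2)^{-\frac1{3d+2}},\ (NM^2V^2)^{-\frac1{3d+4}}\big\}\Big\}.\tag{1}$$

(*ii*) We construct a feedback for the discrete leaders that attains this order.

(*iii*) We show that the optimal Wasserstein error has the same order for $d=1$, and that its square is asymptotic to $\pi\log(N\ell_*^2)/N$ for $d=2$.

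## II. Mathematical preliminaries

Let $\Omega=\mathbb R^d/2\pi\mathbb Z^d$ with $d\in\{1,2,3\}$, and let $s=(d+1)/2$. We write $|x|$ for the distance from the origin, $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, and $H^\gamma$ for the Sobolev spaces. The heat semigroup is $S_u=\exp(Du\Delta)$, and $(-\Delta)^{-1}$ is taken to vanish on constants.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the data $d,D,L,\rho,\kappa,V_0$ introduced below. Since $s>d/2$, finite measures embed in $H^{-s}$, and
$$\|\phi\psi\|_{H^s}\lesssim\|\phi\|_{H^s}\|\psi\|_\infty+\|\phi\|_\infty\|\psi\|_{H^s}.\tag{2}$$

**Definition 1 (Steady-state root mean square).** For a real process $z_t$, set
$$\operatorname{rms}(z)=\limsup_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E z_t^2\,dt\Big)^{1/2}.$$
This is a seminorm, and it is invariant under time shifts. Bounded initial time intervals are ignored.

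**Definition 2 (Frequency bands).** Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|k|\le1/2$ and $0$ for $|k|\ge1$. For $\lambda\in\{1,\frac12,\frac14,\dots\}$, let $P_\lambda$ and $\tilde P_\lambda$ be the Fourier multipliers
$$\chi(\lambda k/2)-\chi(\lambda k)\qquad\text{and}\qquad\chi(\lambda k/4)-\chi(2\lambda k).$$
Then $\tilde P_\lambda P_\lambda=P_\lambda$, and $\sum_\lambda P_\lambda$ is the identity on distributions of zero mean. For dyadic $\ell\le2$, the high-pass filter $\Pi_\ell=\sum_{\lambda<\ell}P_\lambda$ has multiplier $0$ for $|k|\le1/\ell$ and $1$ for $|k|\ge2/\ell$.

**Lemma 1 (Band estimate).** If $A$ is a pseudodifferential operator of order $m$ on $\Omega$, the kernels of $AP_\lambda$ and $A\tilde P_\lambda$ are bounded by $C_A\lambda^{-m-d}(1+|x-y|/\lambda)^{-d-1}$. In particular, their norms on $L^\infty$ are $O(\lambda^{-m})$.

This standard fact follows from Poisson summation and integration by parts in the symbol. The constant depends on finitely many symbol seminorms. We also use that orders add under composition, that an elliptic operator of order $m$ has an inverse of order $-m$ modulo its kernel, and that the $S_u$, $u\ge0$, form a bounded family of order zero [12].

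**Lemma 2 (Wasserstein distance).** Let $W_2$ be the quadratic Wasserstein distance on $\Omega$.

(a) If $d=1$ and $\rho$ is a smooth positive probability density, then $W_2(\nu,\rho)\asymp\|\nu-\rho\|_{H^{-1}}$ for all probability measures $\nu$.

(b) If smooth positive probability densities satisfy $\partial_\theta\rho_\theta+\nabla\cdot\mathbf m=0$, then
$$W_2(\rho_0,\rho_1)\le\int_0^1\Big(\int_\Omega\frac{|\mathbf m|^2}{\rho_\theta}\Big)^{1/2}d\theta .$$

Part (a) is [13, Proposition 2] for uniform $\rho$. The general case follows by applying a diffeomorphism that makes $\rho$ uniform. Part (b) follows from the Benamou–Brenier formula [14].

The next lemma is a moment bound for a two-sided version of Lindley's queueing recursion [15]. Let $\operatorname{sat}_b$ denote truncation to $[-b,b]$.

**Lemma 3 (Saturated recursion).** Let $Y_0=0$ and $Y_{m+1}=Y_m-\operatorname{sat}_bY_m+\xi_m$, where the $\xi_m$ are martingale differences with $\mathbb E\xi_m^4\le Kb^4$. Then $J^{-1}\sum_{m<J}\mathbb EY_m^2\le C_Kb^2$ for all $J\ge1$.

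*Proof.* Let $U_m=Y_m-\operatorname{sat}_bY_m$, so that $|U_m|^3\le|Y_m|^3-3bU_m^2$. Taylor's formula gives
$$|U+\xi|^3\le|U|^3+3U|U|\xi+3|U|\xi^2+|\xi|^3.$$
Taking expectations and using Young's inequality, we obtain
$$\mathbb E|Y_{m+1}|^3\le\mathbb E|Y_m|^3-2b\,\mathbb EU_m^2+C_Kb^3.$$
Sum over $m$ and use $|Y_m|\le|U_m|+b$. ∎

## III. Model

We use the agent-based model of [1], with $n$ leaders at positions $y_j$ and $N$ followers at positions $X_i$:
$$dX_i=v_t(X_i)\,dt+\sqrt{2D}\,dB_i,\qquad v_t=\mathbf f*\mu_t,\qquad\mu_t=\frac1{n+N}\sum_{j=1}^n\delta_{y_j(t)}.\tag{3}$$
Here $D>0$, the leaders' mass is $M=n/(n+N)$, and the initial positions are arbitrary and deterministic.

The kernel $\mathbf f$ is the periodization of $(x/|x|)\exp(-|x|/L)$, with $\mathbf f(0)=0$. This is the kernel of [1] for $d=1$ and its radial extension otherwise. Away from the origin it satisfies $|\nabla^k\mathbf f(x)|\le C_k|x|^{-k}$ for all $k\ge0$. Moreover $\mathbf f=-\nabla G$, where $G$ is the periodization of $L\exp(-|x|/L)$. The Fourier coefficients of $G$ are a positive multiple of $(1+L^2|k|^2)^{-s}$.

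**Definition 3 (Policy).** A policy with speed limit $V\in(0,\infty]$ is a weak solution of (3) on a filtration $(\mathcal F_t)$. The $B_i$ are independent $(\mathcal F_t)$-Brownian motions, and the $y_j$ are adapted, locally Lipschitz paths with $|\dot y_j|\le V$. The policy is *open loop* if the $y_j$ are deterministic.

The feed-forward scheme of [1] does not measure the followers, so it is open loop in this sense.

Let $\nu_t=N^{-1}\sum_i\delta_{X_i(t)}$. By Itô's formula,
$$d\nu_t=[D\Delta\nu_t-\nabla\cdot(\nu_tv_t)]\,dt+d\mathcal N_t,\tag{4}$$
where $\langle\mathcal N_t,\varphi\rangle$ is a martingale with quadratic variation $\frac{2D}N\int_0^t\langle\nu_\sigma,|\nabla\varphi|^2\rangle\,d\sigma$. Equation (4) also expresses the noise $\mathcal N$ in terms of observed trajectories.

**Lemma 4 (Noise bounds).** Under any policy, let $I=\int\langle d\mathcal N_\sigma,w_\sigma\rangle$, where $w$ is smooth and deterministic and the integral runs over a bounded interval in $[1,\infty)$. Then, for $2\le p<\infty$,
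$$\mathbb EI^2\gtrsim\frac1N\int\|\nabla w_\sigma\|_2^2\,d\sigma,\tag{5}$$
$$(\mathbb E|I|^p)^{2/p}\le\frac{C_p}N\int\Big(\|\nabla w_\sigma\|_2^2+\frac1N\|\nabla w_\sigma\|_\infty^2\Big)d\sigma.\tag{6}$$
Moreover, each Fourier coefficient of $\int_{t_1}^{t_2}S_{t-\sigma}\,d\mathcal N_\sigma$, with $t_2\le t$, has second moment $O(1/N)$.

*Proof.* The joint law of $j$ distinct followers solves a Fokker–Planck equation on $\Omega^j$. Its drift is the conditional expectation of the actual drift given their positions, and is therefore bounded. Measure solutions of this equation are unique, by Duhamel's formula and Gronwall's lemma. Aronson's theorem [16] bounds its fundamental solution above and below by Gaussians, with constants depending only on the dimension, $D$, the drift bound and the time horizon. Applied on $[t-1,t]$, it shows that for $t\ge1$ the joint density lies between two positive constants depending only on $j,d,D,L$.

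The lower bound for $j=1$ gives (5). For $\phi\ge0$ and an integer $q\ge1$, we expand the power and group equal indices to get
$$\mathbb E\langle\nu_t,\phi\rangle^q\le C_q\sum_{j=1}^q\|\phi\|_1^j\big(\|\phi\|_\infty/N\big)^{q-j}.$$
The Burkholder–Davis–Gundy and Minkowski inequalities then give (6). The last claim follows from $2D|k|^2\int_0^\infty \exp(-2D|k|^2u)\,du=1$ for $k\ne0$. ∎

**Remark 1.** If $w_\sigma$ has frequencies $|k|\lesssim1/\lambda$, then $\|\nabla w_\sigma\|_\infty^2\lesssim\lambda^{-d}\|\nabla w_\sigma\|_2^2$. The second term in (6) can thus be dropped when $N\lambda^d\ge1$.

## IV. Problem statement

Let $\rho$ be a smooth positive probability density, and let $h$ be the smooth function of zero mean for which $G*h-|\Omega|D\log\rho$ is constant. Then
$$\bar\mu=\frac{M-h}{|\Omega|}\qquad\text{satisfies}\qquad\bar v:=\mathbf f*\bar\mu=D\nabla\log\rho,$$
so $\rho$ is stationary under the drift $\bar v$. We have $\bar\mu\ge0$ exactly when $M\ge\widehat M:=\max h$. For $d=1$, this is the feasibility condition of [1, Theorem 1].

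We fix $\kappa,V_0>0$ and assume throughout that
$$M\ge(1+\kappa)\widehat M,\qquad V_0\le V\le\infty,\qquad N\ge N_0,\tag{7}$$
where $N_0$ depends only on the data. Then $\bar\mu\asymp M$, and each derivative of $\bar\mu$ is $O(M)$.

Let $e_t=\nu_t-\rho$ and $W_t=W_2(\nu_t,\rho)$. We seek
$$\mathcal E=\inf\operatorname{rms}\|e\|_{H^{-s}},\qquad\mathcal W=\inf\operatorname{rms}(W),$$
where the infima run over policies with speed limit $V$. The infima over open-loop policies are denoted by $\mathcal E_{\rm ol}$ and $\mathcal W_{\rm ol}$. The $L^2$ norm used for densities in [1] is infinite for an empirical measure. We use $H^{-s}$ because it is the energy norm of the kernel: $\|e\|_{H^{-s}}^2\asymp\langle e,G*e\rangle$.

**Remark 2.** The following heuristic explains (1). Density fluctuations at length $\ell$ have size $(N\ell^d)^{-1/2}$ and last for a time $\ell^2$. In that time, a reaction of the leaders can change the density at that length by about $M\ell^{d+1}\min(1,V\ell)$. The ratio of the correction to the fluctuation is
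$$\Gamma(\ell)=M\sqrt N\,\ell^{(3d+2)/2}\min(1,V\ell),\tag{8}$$
and $\ell_*$ is the smaller of $1$ and the root of $\Gamma=1$.

We will use that $\Gamma(\theta\ell)\le\theta\,\Gamma(\ell)$ for $\theta\le1$, and that $\ell_*\ge N^{-1/(3d+2)}$.

## V. Performance limit analysis

We first isolate the noise to which the leaders have had little time to react. Fix a window $[t-\tau,t]$ and write
$$\nu_\sigma v_\sigma=\rho v_{t-\tau}+\rho(v_\sigma-v_{t-\tau})+e_\sigma v_\sigma.$$
Duhamel's formula for (4) gives
$$e_t=F_t+I_t+R^1_t+R^2_t,\qquad I_t=\int_{t-\tau}^tS_{t-\sigma}\,d\mathcal N_\sigma.\tag{9}$$
Here $F_t$ is $\mathcal F_{t-\tau}$-measurable, and for smooth $\varphi$,
$$\langle R^1_t,\varphi\rangle=\int_0^\tau\langle\mu_{t-u}-\mu_{t-\tau},AS_u\varphi\rangle\,du,\qquad\langle R^2_t,\varphi\rangle=\int_0^\tau\langle e_{t-u},v_{t-u}\cdot\nabla S_u\varphi\rangle\,du .$$
The operator $A\varphi=G*\nabla\cdot(\rho\nabla\varphi)$ has order $1-d$. The constraints on mass and speed give, pathwise,
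$$|\langle R^1_t,\varphi\rangle|\le M\tau\sup_u\min\big\{2\|AS_u\varphi\|_\infty,\ V\tau\|\nabla AS_u\varphi\|_\infty\big\},\tag{10}$$
$$|\langle R^2_t,\varphi\rangle|\le M\int_0^\tau\sup_y\big|\langle e_{t-u},\mathbf f(\cdot-y)\cdot\nabla S_u\varphi\rangle\big|\,du.\tag{11}$$
The kernel $\mathbf f$ does not belong to $H^s$, so (11) requires the positivity of $\nu_t$.

**Lemma 5.** Let $\ell\le1$, and let the vector field $\mathbf w$ satisfy $\|\nabla^k\mathbf w\|_\infty\lesssim\ell^{-k}$ for $k\le2$. Then, uniformly in $y$,
$$|\langle e_t,\mathbf f(\cdot-y)\cdot\mathbf w\rangle|\lesssim\ell^{d+1}+\ell^{-s}\|e_t\|_{H^{-s}}.$$

*Proof.* Put $\eta=\ell^2$ and $\chi_\eta=\chi((\cdot-y)/\eta)$. Then $\|\chi_\eta\|_{H^s}\lesssim\eta^{d/2-s}=\eta^{-1/2}$. The part of the pairing that contains the factor $\chi_\eta$ is at most
$$C\langle\nu_t+\rho,\chi_\eta\rangle=C\langle e_t+2\rho,\chi_\eta\rangle\lesssim\eta^{-1/2}\|e_t\|_{H^{-s}}+\eta^d.$$

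Next, split $(1-\chi_\eta)\mathbf f(\cdot-y)$ smoothly into dyadic annuli. The piece at radius $r\gtrsim\eta$ has $H^s$ norm $O(r^{-1/2})$, so the sum has norm $O(\eta^{-1/2})$. By (2), the remaining part of the pairing is at most $C(\eta^{-1/2}+\ell^{-s})\|e_t\|_{H^{-s}}$. Finally, $\eta^d\le\ell^{d+1}$ and $\eta^{-1/2}\le\ell^{-s}$. ∎

**Theorem 1 (Lower bound).** Under (7), $\mathcal E\gtrsim\sqrt{\ell_*/N}$ and $\mathcal E_{\rm ol}\gtrsim N^{-1/2}$.

*Proof.* Take a dyadic $\ell\le1$ with $N\ell^d\ge1$, and use (9) with $\tau=\ell^2$ and $t\ge2$. The band $P_\ell$ contains $O(\ell^{-d})$ frequencies, and its multiplier is at least $1/2$ on at least $c\ell^{-d}$ of them. Parseval's identity, Lemma 4 and Remark 1 therefore give, for every $x$,
$$\mathbb E|P_\ell I_t(x)|^2\gtrsim(N\ell^d)^{-1},\qquad\mathbb E|P_\ell I_t(x)|^4\lesssim(N\ell^d)^{-2}.$$
By Hölder's inequality, $\mathbb E\|P_\ell I_t\|_1\gtrsim(N\ell^d)^{-1/2}$. Since $F_t=\mathbb E[F_t+I_t\mid\mathcal F_{t-\tau}]$, Jensen's inequality gives $\mathbb E\|P_\ell I_t\|_1\le2\,\mathbb E\|P_\ell(F_t+I_t)\|_1$. Hence
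$$(N\ell^d)^{-1/2}\lesssim\ell^{-s}\,\mathbb E\|e_t\|_{H^{-s}}+\mathbb E\|P_\ell R^1_t\|_1+\mathbb E\|P_\ell R_t^2\|_1.\tag{12}$$

Apply (10) and (11) to $\varphi=P_\ell\phi$ with $\|\phi\|_\infty\le1$. Lemma 1, and Lemma 5 with $\mathbf w=\ell\nabla S_u\varphi$, yield
$$\|P_\ell R^1_t\|_1\lesssim M\ell^{d+1}\min(1,V\ell),$$
$$\|P_\ell R^2_t\|_1\lesssim M\ell^{d+2}+\ell^{-1-s}\int_0^\tau\|e_{t-u}\|_{H^{-s}}\,du.$$
As $V\ge V_0$, we have $\ell\lesssim\min(1,V\ell)$. Multiplying (12) by $\ell^s$ and averaging in time, we find
$$\sqrt{\ell/N}\le C\operatorname{rms}\|e\|_{H^{-s}}+C\,\Gamma(\ell)\sqrt{\ell/N},$$
where we may assume $C\ge1$. Let $\ell$ be the largest dyadic number not exceeding $\ell_*/(2C)$. Then $C\Gamma(\ell)\le1/2$, and $N\ell^d\ge1$ for $N\ge N_0$. This proves the first claim.

In open loop the followers are independent. For $t\ge1$ their densities are bounded below, by the proof of Lemma 4. The variance of $\langle e_t,\cos x_1\rangle$ is then at least $c/N$, which proves the second claim. ∎

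## VI. Multiscale reference-governor control

As in [1], an outer loop computes a reference for the leaders and an inner stage realizes it. Our outer loop records the noise in each frequency band and cancels a bounded amount of it in every sampling period. The excess is carried over to later periods.

Let $C_1\ge2$ be a large constant, to be fixed below. If $C_1\ell_*\le1$, let $\ell$ be the smallest dyadic number with $\ell\ge C_1\ell_*$. Then $\Gamma(\ell)\ge C_1$, so
$$\varepsilon:=\big(M\sqrt N\,\ell^{(3d+2)/2}\big)^{-1}\le\min(1,V\ell)/C_1.\tag{13}$$
If $C_1\ell_*>1$, set $\ell=2$ and $\varepsilon=0$. All sums over bands below are then empty, and the leaders stay at rest. In both cases $\ell\ge\ell_*$ and $\ell\asymp\ell_*$. The constants in the estimates stated in terms of $\ell$ and $\varepsilon$ do not depend on $C_1$.

The leaders first travel to the rest positions specified in Section VI-B. Once they have arrived and at least one time unit has elapsed, we reset the clock to zero and set $\mathcal N_0=0$. Lemma 4 then holds for all nonnegative times.

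### A. Governor design

Let $\tau=\ell^2$ and $t_m=m\tau$. For each dyadic $\lambda\in[\ell,1]$, set $b_\lambda=\ell N^{-1/2}\lambda^{-1-d/2}$ and define, pointwise in $x$,
$$Y_\lambda^0=0,\qquad Y^{m+1}_\lambda=Y^m_\lambda-\operatorname{sat}_{b_\lambda}Y^m_\lambda+P_\lambda(\mathcal N_{t_{m+1}}-\mathcal N_{t_m}).$$
For $t\in[t_m,t_{m+1}]$, the governor requests the following source term in the followers' equation:
$$g_t=-\frac2\tau\sin^2\!\Big(\frac{\pi t}\tau\Big)\sum_{\ell\le\lambda\le1}\tilde P_\lambda\operatorname{sat}_{b_\lambda}Y_\lambda^m.\tag{14}$$
This term has zero mean and is known at time $t_m$. The low-frequency noise that has not yet been cancelled is
$$Y_t=(1-\Pi_\ell)\mathcal N_t+\int_0^tg_\sigma\,d\sigma.$$

**Proposition 1.** Under any policy, and for each fixed $\gamma<1+d/2$,
$$\operatorname{rms}\|Y\|_{H^{-\gamma}}\le C_\gamma N^{-1/2}\ell^{\gamma-d/2}.$$

*Proof.* For $t\in[t_m,t_{m+1}]$, Lemma 4 and Remark 1 give
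$$\mathbb E|P_\lambda(\mathcal N_t-\mathcal N_{t_m})(x)|^4\lesssim(\tau N^{-1}\lambda^{-d-2})^2=b_\lambda^4.$$
Lemma 3 thus applies to $Y^m_\lambda(x)$ for every $x$. The time factor $(2/\tau)\sin^2(\pi t/\tau)$ in (14) integrates to one over a period. Hence, for some $\theta_t\in[0,1]$,
$$Y_t=\sum_{\ell\le\lambda\le1}\tilde P_\lambda\big[Y^m_\lambda-\theta_t\operatorname{sat}_{b_\lambda}Y^m_\lambda+P_\lambda(\mathcal N_t-\mathcal N_{t_m})\big].$$
It follows that $\operatorname{rms}\|Y\|_{H^{-\gamma}}\le C_\gamma\sum_\lambda\lambda^\gamma b_\lambda$. This geometric sum is dominated by its term $\lambda=\ell$. ∎

### B. Leaders' control design

Let $\tilde\mu_t$ be the solution of zero mean of
$$-\nabla\cdot(\rho\,\mathbf f*\tilde\mu_t)=\nabla\cdot(\rho\nabla G*\tilde\mu_t)=g_t,\tag{15}$$
and put $\mathbf j_t=\nabla(-\Delta)^{-1}\tilde\mu_t$, so that $\tilde\mu_t=-\nabla\cdot\mathbf j_t$. The map $g\mapsto\mathbf j$ has order $-2+(d+1)-1=d-2$. By Lemma 1, for $k\le3$,
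$$\|\nabla^k\mathbf j_t\|_\infty+\tau\|\nabla^k\partial_t\mathbf j_t\|_\infty\lesssim\frac1\tau\sum_{\ell\le\lambda\le1}\lambda^{2-d-k}b_\lambda\lesssim M\varepsilon\ell^{1-k}.\tag{16}$$
In particular $\|\tilde\mu_t\|_\infty\lesssim M\varepsilon$. For large $C_1$, we therefore have $\bar\mu+\theta\tilde\mu_t\asymp M$ for all $\theta\in[0,1]$.

We realize the reference $\bar\mu+\tilde\mu_t$ by Moser's construction [17]. For fixed $t$, let $T_t$ be the flow from $\theta=0$ to $\theta=1$ of the field
$$\mathbf w_\theta=\frac{\mathbf j_t}{\bar\mu+\theta\tilde\mu_t}.$$
By the continuity equation, $T_t$ pushes $\bar\mu$ forward to $\bar\mu+\tilde\mu_t$. From (16), $\|\nabla^k\mathbf w_\theta\|_\infty\lesssim\varepsilon\ell^{1-k}$ for $k\le2$, and $\|\partial_t\mathbf w_\theta\|_\infty\lesssim\varepsilon/\ell$. Gronwall's lemma gives
$$\|\nabla T_t\|_\infty+\|\nabla T_t^{-1}\|_\infty\lesssim1,\qquad\|\nabla^2T_t\|_\infty\lesssim\frac1\ell,\qquad\|\partial_tT_t\|_\infty\lesssim\frac\varepsilon\ell.\tag{17}$$

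Partition $\Omega$ into $n$ boxes of equal $\bar\mu$-mass and diameter $O(n^{-1/d})$, as in Appendix A. The rest positions $\bar y_j$ are the barycenters of these boxes with respect to $\bar\mu$. The control law is
$$y_j(t)=T_t(\bar y_j).\tag{18}$$

**Proposition 2.** For large $C_1$, (18) defines a policy with speed limit $V$. Its velocity field is $v_t=\bar v+\tilde v_t+q_t$, where $\tilde v_t=\mathbf f*\tilde\mu_t$ and
$$\|\tilde v_t\|_{H^s}\lesssim\varepsilon,\qquad\|q_t\|_\infty\lesssim\sqrt{\ell/N}.$$

*Proof.* The paths are continuous because $T_{t_m}$ is the identity. The speed limit follows from (13) and (17).

By (4) and (14), the leaders' paths on $[t_m,t_{m+1}]$ are measurable functions of the trajectories up to time $t_m$. By induction on $m$, the drift in (3) is a bounded causal functional of the followers' paths. Girsanov's theorem then provides a weak solution.

Convolution with $\mathbf f$ has order $-d\le-s$, so $\|\tilde v_t\|_{H^s}\lesssim\|\tilde\mu_t\|_2\lesssim\varepsilon$. The discretization error $q_t$ is bounded in Appendix A. ∎

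### C. Followers' error analysis

The noise that the governor leaves untouched is
$$Z_t=\int_0^tS_{t-\sigma}\Pi_\ell\,d\mathcal N_\sigma .$$
Its Fourier coefficients vanish for $|k|\le1/\ell$ and have second moments $O(1/N)$. Hence
$$\mathbb E\|Z_t\|_{H^{-s}}^2\lesssim\frac1N\sum_{|k|>1/\ell}|k|^{-d-1}\lesssim\frac\ell N.\tag{19}$$

**Theorem 2 (Upper bound).** Under (7), the policy (18) satisfies
$$\operatorname{rms}\|e\|_{H^{-s}}\lesssim\sqrt{\ell/N}.$$
If $d=2$, it also satisfies $\operatorname{rms}\|e-Z\|_{H^{-1}}\lesssim N^{-1/2}$. Both bounds hold with $\ell=2$ for the open-loop policy that keeps the leaders at their rest positions.

*Proof.* Define
$$\mathcal Lr=D\Delta r-\nabla\cdot(r\bar v)=D\nabla\cdot\big(\rho\nabla(r/\rho)\big).$$
By (4), (15) and Proposition 2,
$$de=[\mathcal Le+g-\nabla\cdot(e\tilde v+\nu q)]\,dt+d\mathcal N.$$
The remainder $r=e-Y-Z$ therefore has zero mean and solves
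$$\partial_tr=\mathcal Lr+\Phi,\qquad\Phi=\mathcal LY-\nabla\cdot(Z\bar v+e\tilde v+\nu q),\qquad r_0=e_0\in H^{-s}.$$

The operator $-\mathcal L$ is elliptic, self-adjoint and positive on the zero-mean subspace of $L^2(dx/\rho)$. Its powers define norms equivalent to the Sobolev norms. Along an eigenfunction with eigenvalue $\omega$, the coefficients of $r$ and $\Phi$ satisfy
$$\|r^\omega\|_{L^2(0,T)}\le\omega^{-1/2}|r_0^\omega|+\omega^{-1}\|\Phi^\omega\|_{L^2(0,T)}.$$
For $\gamma\in[s-1,s]$, we square, multiply by $\omega^{-\gamma}$ and sum over the eigenfunctions. The initial term is finite and disappears in the time average. Thus
$$\begin{aligned}\operatorname{rms}\|r\|_{H^{-\gamma}}&\lesssim\operatorname{rms}\|\Phi\|_{H^{-\gamma-2}}\\&\lesssim\operatorname{rms}\|Y\|_{H^{-\gamma}}+\varepsilon\operatorname{rms}\|e\|_{H^{-s}}+\sqrt{\ell/N},\end{aligned}\tag{20}$$
where we used (2), (19) and Proposition 2.

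Take $\gamma=s$. With Proposition 1 and (19), this gives
$$\operatorname{rms}\|e\|_{H^{-s}}\lesssim\sqrt{\ell/N}+\varepsilon\operatorname{rms}\|e\|_{H^{-s}}.$$
Since $\|e_t\|_{H^{-s}}$ is bounded, the last term can be absorbed when $C_1$ is large. We now fix $C_1$, and the first bound follows.

For $d=2$, take $\gamma=1$ in (20) and in Proposition 1, and use $e-Z=r+Y$. The whole argument also applies with $\ell=2$ and $\varepsilon=0$, whatever the value of $\ell_*$. ∎

Theorems 1 and 2, together with Lemma 2(a), give the optimal order.

**Corollary 1 (Optimal error).** Under (7),
$$\mathcal E\asymp\sqrt{\ell_*/N},\qquad\mathcal E_{\rm ol}\asymp N^{-1/2}.$$
For $d=1$, the same holds for $\mathcal W$ and $\mathcal W_{\rm ol}$.

### D. Example

Suppose that (7) holds and $M$ is bounded away from zero. The optimal error in $H^{-s}$ has the following orders.

| | Open loop | Feedback, fixed $V<\infty$ | Feedback, $V=\infty$ |
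|---|---|---|---|
| $d=1$ | $N^{-1/2}$ | $N^{-4/7}$ | $N^{-3/5}$ |
| $d=2$ | $N^{-1/2}$ | $N^{-11/20}$ | $N^{-9/16}$ |
| $d=3$ | $N^{-1/2}$ | $N^{-7/13}$ | $N^{-6/11}$ |

The last column is already reached at $V\asymp N^{1/(3d+2)}$. Beyond that speed, the limit is set by the leaders' mass.

For the uniform target, $\widehat M=0$, so every $n\ge1$ is allowed. In that case $\mathcal E=o(N^{-1/2})$ if and only if $n/\sqrt N\to\infty$.

## VII. Exact constants in two dimensions

For $d=2$, every dyadic length between $N^{-1/2}$ and $1$ contributes equally to the squared Wasserstein error of independent samples. We show that an optimal policy removes the contributions above $\ell_*$ and, to leading order, no others.

**Theorem 3 (Planar Wasserstein error).** Let $d=2$. As $N\to\infty$, uniformly over $n$ and $V$ satisfying (7),
$$\mathcal W^2\sim\frac{\pi\log(N\ell_*^2)}N,\qquad\mathcal W_{\rm ol}^2\sim\frac{\pi\log N}N.$$
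In particular, if $M$ is bounded away from zero, then $\mathcal W^2/\mathcal W_{\rm ol}^2$ tends to $4/5$ for fixed finite $V$, and to $3/4$ for $V=\infty$.

Both bounds use the recent high-frequency noise. For dyadic $\ell\le2$ and $1/N\le a\le\ell^2$, define
$$\zeta_t=\int_{t-\ell^2}^tS_{a+t-\sigma}\Pi_\ell\,d\mathcal N_\sigma,\qquad\psi_t=(-\Delta)^{-1}\zeta_t,$$
$$Q_t=\int_\Omega\frac{|\nabla\psi_t|^2}\rho,\qquad\Xi_t=\sum_{\lambda}(\lambda+\sqrt a)\|P_\lambda\zeta_t\|_\infty.$$
Only the bands $\lambda\le\ell$ contribute to $\Xi_t$. The following lemma is proved in Appendix B.

**Lemma 6.** Under any policy, for $t\ge5$, $2\le p<\infty$ and $\beta>0$,
$$\mathbb E\|\psi_t\|_2^2\lesssim\frac{\ell^2}N,\qquad\mathbb E\|\nabla\psi_t\|_4^4\lesssim\Big(\frac{\log N}N\Big)^2,\qquad(\mathbb E\,\Xi_t^p)^{1/p}\le C_{p,\beta}N^{\beta-1/2}.\tag{21}$$
If $\operatorname{rms}\langle e,1/\rho\rangle\le1/\log N$, then the upper and lower limits of the time averages of $\mathbb EQ_t$ are both of the form
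$$\frac\pi N\big(\log(\ell^2/a)+O(1)\big).\tag{22}$$

*Proof of Theorem 3.* Note that $\frac34\log N\le\log(N\ell_*^2)\le\log N$.

*Upper bound.* Use the policy and the length $\ell$ of Theorem 2, with $\ell=2$ in the open-loop case. Take $a=\sqrt{\log N}/N$. Theorem 2 ensures that (22) applies. Write
$$S_ae_t=\zeta_t+\zeta_t',\qquad\zeta'_t=S_a(e_t-Z_t)+S_{a+\ell^2}Z_{t-\ell^2}.$$
Theorem 2 and the bounds on the Fourier coefficients of $Z$ give
$$\operatorname{rms}\|\zeta'\|_{H^{-1}}\lesssim N^{-1/2},\qquad\operatorname{rms}\|S_ae\|_2\lesssim(Na)^{-1/2}\to0.\tag{23}$$

Applying $S_a$ moves a probability measure by $O(\sqrt a)$ in $W_2$. We join $S_a\rho$ to $S_a\nu_t$ by the path $\rho_\theta=S_a\rho+\theta S_ae_t$, whose flux is $\nabla\psi_t+\nabla(-\Delta)^{-1}\zeta'_t$. Since $\rho_\theta\ge(1-\theta)\min\rho$,
$$\Big\|\frac1{\rho_\theta}-\frac1\rho\Big\|_2\lesssim\frac{a+\|S_ae_t\|_2}{1-\theta}.$$
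The function $(1-\theta)^{-1/2}$ is integrable, so Lemma 2(b) yields
$$W_t\le Q_t^{1/2}+C\|\nabla\psi_t\|_4\big(a+\|S_ae_t\|_2\big)^{1/2}+C\|\zeta_t'\|_{H^{-1}}+C\sqrt a.$$
By (21), (23) and the Cauchy–Schwarz inequality, the last three terms have root mean square $o(\sqrt{\log N/N})$. The upper bounds now follow from (22).

*Lower bound.* It suffices to consider policies with $\operatorname{rms}(W)^2\le4\log N/N$. For these, (22) applies because $|\langle e_t,1/\rho\rangle|\lesssim W_t$.

Fix $\delta\in(0,1/10)$, and let constants depend on $\delta$ from now on. Take $a=N^{2\delta-1}$, and let $\ell$ be the largest dyadic number not exceeding $N^{-\delta}\ell_*$. In the open-loop case, replace $\ell_*$ by $1$. Then $a\le\ell^2$ for large $N$. We use (21) with $\beta=\delta/4$, and we test (9), with $\tau=\ell^2+a$, against
$$\varphi=\psi_{t-a}/\rho.$$
Below, $\zeta,\psi,Q,\Xi$ are evaluated at time $t-a$. Writing $\zeta=\sum_{\lambda\le\ell}\tilde P_\lambda P_\lambda\zeta$, we obtain from Lemma 1
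$$\begin{gathered}\|\nabla\varphi\|_\infty\lesssim\Xi,\qquad\|\nabla^2\varphi\|_\infty\lesssim a^{-1/2}\,\Xi,\\ \|AS_u\varphi\|_\infty\lesssim\ell^2\,\Xi,\qquad\|\nabla AS_u\varphi\|_\infty\lesssim\ell\,\Xi.\end{gathered}\tag{24}$$

Taylor's formula along an optimal coupling of $\rho$ and $\nu_t$ gives
$$\langle e_t,\varphi\rangle\le\Big(\int\rho|\nabla\varphi|^2\Big)^{1/2}W_t+\frac12\|\nabla^2\varphi\|_\infty W_t^2.$$
By (21) and (24), every $L^p(\mathbb P)$ norm of $\|\nabla^2\varphi\|_\infty$ is $O_p(N^{-3\delta/4})$. Since $W_t$ is bounded, the event $\|\nabla^2\varphi\|_\infty>N^{-\delta/2}$ contributes $O(1/N)$ to the expectation of the last term. Young's inequality then gives
$$(1+N^{-\delta/2})\,\mathbb EW_t^2\ge2\,\mathbb E\langle e_t,\varphi\rangle-\mathbb E\int\rho|\nabla\varphi|^2-\frac CN.\tag{25}$$
We expand the gradients and integrate by parts the terms containing $\psi\nabla\psi=\frac12\nabla\psi^2$. This shows that
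$$\int\rho|\nabla\varphi|^2=Q+O(\|\psi\|_2^2),\qquad\langle\zeta,\varphi\rangle=Q+O(\|\psi\|_2^2).\tag{26}$$
It remains to evaluate the four terms of (9).

1. Since $\mathbb E[\varphi\mid\mathcal F_{t-\tau}]=0$, we have $\mathbb E\langle F_t,\varphi\rangle=0$.

2. The part of $I_t$ after time $t-a$ is uncorrelated with $\varphi$. The earlier part $I'$ satisfies $\Pi_\ell I'=\zeta$ and $\mathbb E\|(1-\Pi_\ell)I'\|_2^2\lesssim1/(N\ell^2)$. By (21) and (26),
$$\mathbb E\langle I_t,\varphi\rangle=\mathbb EQ+O(1/N).$$

3. In open loop, $R_t^1$ is deterministic, so $\mathbb E\langle R^1_t,\varphi\rangle=0$. In the feedback case $\Gamma(\ell)\le N^{-\delta}$, and (10) and (24) give
$$\mathbb E|\langle R^1_t,\varphi\rangle|\lesssim M\ell^4\min(1,V\ell)\,\mathbb E\,\Xi=\Gamma(\ell)N^{-1/2}\,\mathbb E\,\Xi\lesssim1/N.$$

4. The bounds on $\mathbf f$ and $\nabla\mathbf f$ imply
$$|\mathbf f(x-y)-\mathbf f(x'-y)|\lesssim\min\{1,|x-x'|/|x-y|\}.$$
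Integrate this against an optimal coupling of $\rho$ and $\nu_\sigma$, in which $x$ has density $\rho$. Use the first bound where $|x-y|\le1/N$, and the second bound with the Cauchy–Schwarz inequality elsewhere. The integral is at most $C(W_\sigma+1/N)\sqrt{\log N}$. We also have $\|\nabla^2S_u\varphi\|_\infty\lesssim u^{-1/2}\|\nabla\varphi\|_\infty$. Therefore (11) gives
$$|\langle R^2_t,\varphi\rangle|\lesssim\Xi\int_0^\tau\Big(W_{t-u}+\frac1N\Big)\big(\sqrt{\log N}+u^{-1/2}\big)\,du.$$
The long-run average of its expectation is at most $C\ell N^{\delta/4-1}\log N\lesssim1/N$.

Inserting these estimates and (26) into (25), and averaging in time, we obtain
$$(1+N^{-\delta/2})\operatorname{rms}(W)^2\ge\frac\pi N\big(\log(N\ell_*^2)-4\delta\log N-C\big),$$
with $\ell_*$ replaced by $1$ in open loop. Let $N\to\infty$ and then $\delta\to0$. ∎

## VIII. Conclusions

For the finite leader-follower model of [1], under assumption (7), the sampling error is the limit of open-loop control. Feedback improves on it through the length $\ell_*$, which is set by the leaders' mass and speed. This length determines the optimal order of the error in the energy norm for $d\le3$, its order in Wasserstein distance for $d=1$, and its exact Wasserstein asymptotics for $d=2$.

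Several questions remain open. (*i*) The constants in Corollary 1 are not optimized, and we make no claim about the gain at moderate $N$. (*ii*) The borderline case $M=\widehat M>0$ is not covered. (*iii*) The governor is centralized and uses exact trajectories and model parameters. The lower bounds also apply to local or noisy sensing, but we do not know whether they can be attained there.

## Appendix

### A. Discretization of the leaders

Cut $\Omega$ along the first coordinate into $\lceil n^{1/d}\rceil$ slabs. Choose their $\bar\mu$-masses to be integer multiples of $M/n$, with the integers differing by at most one. Repeat the construction inside each slab in the remaining $d-1$ coordinates. Since $\bar\mu\asymp M$, this gives $n$ boxes $\Omega_j$ of mass $M/n$ and diameter $O(\eta)$, where $\eta=n^{-1/d}$.

Fix $x$ and $t$, and put $\Psi(z)=\mathbf f(x-T_tz)$ and $z_0=T_t^{-1}x$. Then
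$$q_t(x)=\sum_j\int_{\Omega_j}[\Psi(\bar y_j)-\Psi(z)]\,\bar\mu(z)\,dz.$$
The boxes within distance $O(\eta)$ of $z_0$ contribute $O(M\eta^d)$. On every other box, the first-order Taylor term integrates to zero, because $\bar y_j$ is the barycenter. By (17),
$$|\nabla^2\Psi(z)|\lesssim|z-z_0|^{-2}+\ell^{-1}|z-z_0|^{-1}.$$
Consequently,
$$\|q_t\|_\infty\lesssim M\eta^d+M\eta^2\int_{\{z\in\Omega:\,|z|>\eta\}}\Big(\frac1{|z|^2}+\frac1{\ell|z|}\Big)dz\lesssim\frac{Mn^{-\alpha}}\ell,$$
where $\alpha=4/5$ for $d\le2$ and $\alpha=2/3$ for $d=3$.

Since $NM^2\le n$, we have $M\le\sqrt{n/N}$ and $\ell\ge\ell_*\ge n^{-1/(3d+2)}$. Therefore
$$\|q_t\|_\infty\lesssim N^{-1/2}\ell^{(3d+2)(\alpha-1/2)-1}.$$
The exponent of $\ell$ equals $1/2$, $7/5$ and $5/6$ for $d=1,2,3$. As $\ell\le2$, we conclude that $\|q_t\|_\infty\lesssim\sqrt{\ell/N}$.

### B. Proof of Lemma 6

The first bound in (21) follows from Lemma 4 and $\sum_{|k|>1/\ell}|k|^{-4}\lesssim\ell^2$.

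For $a\le u\le a+\ell^2$, let $K_u$ be the convolution kernel of $(-\Delta)^{-1}S_u\Pi_\ell$. Let $m_u=|\nabla^2K_u|^2$, using the Frobenius norm. We have $|\nabla^2K_u|\lesssim1/u$ from the Fourier series, and $|\nabla^2K_u(x)|\lesssim|x|^{-2}$ from summing Lemma 1 over the bands. Also,
$$\sum_{k\in\mathbb Z^2}\exp(-2Du|k|^2)=\frac{\pi}{2Du}+O(1),$$
and $\Pi_\ell$ alters only $O(\ell^{-2})$ frequencies. With Parseval's identity, these facts give
$$\|m_u\|_1=\frac1{8\pi Du}+O(\ell^{-2}),\qquad\|m_u\|_\infty\lesssim u^{-2},\qquad\int|x|\,m_u\,dx\lesssim u^{-1/2}.\tag{27}$$
By (6) and $Na\ge1$,
$$\big(\mathbb E|\nabla\psi_t(x)|^4\big)^{1/2}\lesssim\frac1N\int_a^{a+\ell^2}\Big(\frac1u+\frac1{Nu^2}\Big)du\lesssim\frac{\log N}N.$$
This is the second bound in (21).

For the third bound, (6) and Remark 1 give
$$\big(\mathbb E|P_\lambda\zeta_t(x)|^p\big)^{2/p}\le\frac{C_p}{N\lambda^2}\Big(1+\frac1{N\lambda^2}\Big)\exp\Big(-\frac{Da}{2\lambda^2}\Big).$$
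Bernstein's inequality gives $\|P_\lambda\zeta_t\|_\infty\lesssim\lambda^{-2/p}\|P_\lambda\zeta_t\|_p$. Using $\lambda^{-2}\le Na/\lambda^2$ and absorbing powers of $a/\lambda^2$ into the exponential, we get
$$\big(\mathbb E\|P_\lambda\zeta_t\|_\infty^p\big)^{1/p}\le C_pN^{1/p-1/2}\lambda^{-1}\exp(-ca/\lambda^2).$$
Summing over the bands yields $(\mathbb E\,\Xi_t^p)^{1/p}\le C_pN^{1/p-1/2}\log N$. Since $p$ can be taken arbitrarily large, the third bound follows.

Finally, Itô's isometry and the evenness of $m_u$ give
$$\mathbb EQ_t=\frac{2D}N\int_a^{a+\ell^2}\mathbb E\big\langle\nu_{t+a-u},\,m_u*(1/\rho)\big\rangle\,du.$$
Since $1/\rho$ is Lipschitz, (27) implies
$$\big\langle\nu_\sigma,m_u*(1/\rho)\big\rangle=\|m_u\|_1\big(4\pi^2+\langle e_\sigma,1/\rho\rangle\big)+O(u^{-1/2}).$$
The terms that do not involve $e$ contribute $\frac\pi N(\log(\ell^2/a)+O(1))$. The long-run average of the remaining term is at most $CN^{-1}\log N\cdot\operatorname{rms}\langle e,1/\rho\rangle\lesssim1/N$ in absolute value. This proves (22). ∎
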